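# On the Computational Limits of Learning Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that efficient algorithms cannot in general approach the information-theoretic limit for recovering the graph of an Ising model, even when the degree and the edge weights are constants. Fix $\lambda>0$ and consider fully observed models on $p$ vertices with maximum degree $d$ and edge weights $\pm\lambda$. We construct graphs that maximum likelihood, run over *all* such models, recovers from $d^{O(1)}\log p$ samples. On the same graphs, every polynomial-time estimator needs $e^{\Omega(d)}\log p$ samples, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. This holds for every $d$ from a large constant up to $p^{1/5}$, and it matches known algorithms up to the constant in the exponent. For $d=\omega(\log p)$, polynomial-time recovery is impossible, and the gap persists when the edge weights are unknown real numbers.

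## 1 Introduction

The graph of an Ising model records which of its $p$ binary variables interact directly. Graph selection is the task of finding this graph from $n$ independent samples. For degree $d$ and weights of fixed size, the worst case is understood up to the constant in an exponent. Santhanam and Wainwright [21] showed that $e^{\Omega(d)}\log p$ samples can be necessary. Following Bresler [7], efficient algorithms were found that use $e^{O(d)}\log p$ samples [16, 23].

The worst case says little about a particular graph. Shanmugam, Tandon, Dimakis and Ravikumar [22] therefore looked for the structural causes of a large sample complexity. They traced it to the existence of many alternative graphs at small KL-divergence, such as those obtained by deleting an edge whose ends are joined by many short paths. This leaves the converse question. If a graph has no such alternatives, maximum likelihood finds it from few samples, at a large computational cost. Can an efficient algorithm come close to this sample size?

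We show that it cannot. We define a class of *separated* graphs, for which every change costs a KL-divergence of at least $d^{-O(1)}$ per edge. Maximum likelihood learns this class from $d^{O(1)}\log p$ samples. Efficient estimators need $e^{\Omega(d)}\log p$ samples, as they do without the separation assumption. The proof has two structural ingredients. The first is a set of edges whose total energy vanishes on almost every sample. The second is a rare phase of the model that would become dominant if those edges were altered. The absence of this phase from the data identifies the edges, but using that evidence requires solving an NP-hard problem.

To our knowledge, no gap of this kind was known for graph selection in fully observed pairwise models. The negative results in [2, 18] concern specific estimators. Those in [8, 19] give the algorithm moments in place of samples. The bounds in [9] and [6] need higher-order interactions and hidden variables, respectively. Risteski and Vuong [20] prove that generating fresh samples is hard, for models whose parameters are easy to learn. Sample-time tradeoffs based on NP-hardness are known in PAC learning [4].

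The closest results are the lower bounds for identity testing in [3, 5]. From them we take the idea of simulating an easy phase while a hard problem is encoded in another phase. Those bounds need $\lambda d$ to be at least logarithmic in $p$. At constant degree, $O(\log p)$ samples reveal the whole graph to an efficient algorithm, so a reduction cannot simulate samples freely. We handle this with an erasure lemma, which takes the place of Fano's lemma.

## 2 Preliminaries and Definitions

**Notation.** The weight $\lambda>0$ is fixed. The positive constants $c,C,d_0$, and those implicit in $O(\cdot)$, depend only on $\lambda$. We always assume $d\ge d_0$, with $d_0$ sufficiently large. For a pair of vertices $e=\{u,v\}$, write $x_e=x_ux_v$.

A weight vector $\theta$, indexed by pairs, defines the Ising model $f_\theta(x)\propto\exp(\sum_e\theta_ex_e)$ on $\{\pm1\}^p$. For a perturbation $\Delta$, put $Q(x)=\sum_e\Delta_ex_e$. Then
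$$D(f_\theta\|f_{\theta+\Delta})=\log\mathbb E_\theta e^{Q}-\mathbb E_\theta Q.\tag{1}$$

A *signed graph* $G$ is a weight vector with entries in $\{0,\pm\lambda\}$. Let $\mathcal G_{p,d}$ be the class of signed graphs on $p$ vertices with maximum degree at most $d$. Let $H(G,G')$ be the number of pairs on which $G$ and $G'$ differ.

An estimator maps $n$ independent samples to a graph $\hat G$. Its error on a class is $p_{\max}=\max_G\Pr(\hat G\ne G)$. It has *size* $T$ if it is computed by a randomized Boolean circuit of size $T\ge np$, and it is *efficient* if $T=p^{O(1)}$. This includes all randomized algorithms that run in time polynomial in $p$.

We use two known results.

**Fact 1** ([16]). *For $d=O(\log p)$, an efficient estimator achieves $p_{\max}\le1/p$ on $\mathcal G_{p,d}$ with $e^{O(d)}\log p$ samples.*

An instance of $\mathrm{GapSAT}_R$ is a 3-CNF formula with $R$ clauses in which each variable occurs at most five times. It is promised to be either satisfiable or *far*, meaning that every assignment violates at least $\gamma R$ clauses.

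**Fact 2** (PCP theorem [1, 13]). *For an absolute constant $\gamma>0$, SAT instances of length $N$ reduce to $\mathrm{GapSAT}_R$ in time $\mathrm{poly}(R)$, for any $R\ge N^{C}$.*

To obtain exactly $R$ clauses, take disjoint copies of the formula and add satisfiable clauses on new variables. This at most halves the gap.

Section 3 gives general tools for the upper and lower bounds. Section 4 constructs the hard graphs. Sections 5 and 6 state the main theorems, for known and for unknown weights. The proofs are in the appendices.

## 3 A Likelihood Lemma and an Erasure Lemma

The first lemma gives a condition under which a graph is statistically easy.

**Definition 1.** A graph $G\in\mathcal G_{p,d}$ is *$\kappa$-separated* if $D(f_G\|f_{G'})\ge\kappa H(G,G')$ for every $G'\in\mathcal G_{p,d}$. We write $\mathcal G_{p,d}(\kappa)$ for the class of these graphs.

**Lemma 1.** *If $n>24\lambda^2\kappa^{-2}\log p$, then maximum likelihood over $\mathcal G_{p,d}$ has $p_{\max}\le1/p$ on $\mathcal G_{p,d}(\kappa)$.*

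The second lemma turns worst-case hardness into a lower bound on $n$. Let $\mathrm{On}$ and $\mathrm{Off}$ be disjoint sets of strings of a common length at most $p$. A *challenge* is a pair $z=(z_0,z_1)$ with one string from each set. Let $b(z)$ be the index of the string in $\mathrm{On}$. Suppose that each challenge is assigned a signed graph $G_z$ on $\lfloor\sqrt p\rfloor$ vertices and a distribution $\nu_z$, such that:

- **(E1)** A fixed pair of vertices is an edge of $G_z$ if and only if $b(z)=1$.
- **(E2)** $f_{G_z}\ge(1-\xi)\nu_z$ pointwise, where $\xi\le1/2$ does not depend on $z$.
- **(E3)** For every $\eta>0$, one randomized circuit of size $\mathrm{poly}(p,\log(1/\eta))$, given $z$, samples $\nu_z$ within total variation distance $\eta$.

Let $\mathcal T$ be the class of disjoint unions of $\lfloor\sqrt p\rfloor$ such graphs, placed on consecutive intervals of vertices and padded to $p$ vertices with isolated ones.

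**Lemma 2** (Erasure lemma). *Fix $\delta<1$ and let $p$ be large. Suppose that an estimator of size $T$ uses $n\le(\log p)/(8\xi)$ samples and has $p_{\max}\le\delta$ on $\mathcal T$. Then a circuit of size $\mathrm{poly}(p,T)$ accepts all of $\mathrm{On}$ and rejects all of $\mathrm{Off}$.*

**Remark 1.** The number $\xi$ may be a constant, in which case the samples may reveal $b(z)$ for almost every part of the union. The proof needs only a few parts in which all $n$ samples come from $\nu_z$. It combines this observation with the minimax argument behind hard-core distributions [14] and Ko's tournament argument [17].

## 4 Structural Conditions Governing Hardness

We now build separated graphs that satisfy (E1)–(E3) with $\xi=e^{-\Omega(d)}$. Throughout, $d\le R\le p^{1/5}$.

### 4.1 Simulating Higher-Order Interactions

We describe the construction in terms of *bits*. Each bit is the product of the spins in its own *group* of vertices, and these vertices are called *hubs*. A *masked* bit has six hubs. An *exposed* bit has two, which form a *key pair*. An edge on a key pair thus acts as a field on its bit. Bits with values in $\{0,1\}$ are encoded by $0\mapsto+1$ and $1\mapsto-1$.

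Bits interact through small trees attached to the hubs, which we call *spiders*. Vertices that are not hubs are called *light*. Auxiliary spins are used similarly in [10]. Here we need an exact simulation with weights $\pm\lambda$.

**Lemma 3.** *There is a constant $0<\beta\le\min\{1,\frac13\log\cosh(\lambda/4)\}$ with the following property. Let $F$ be a sum of integer-valued terms, each bounded by $M$ in absolute value and depending on at most six bits. Suppose that each bit occurs in $O(1)$ terms. Then one can efficiently attach $O(M)$ spiders per term, with all edge weights $\pm\lambda$, so that:*

1. *Each spider has $O(1)$ vertices. Light vertices have degree at most $36$, and hubs have degree $O(M)$.*
2. *The spiders are partitioned into bundles, and all spiders in a bundle are attached to the same hubs.*
3. *Summing over the spins of a bundle leaves a factor that depends only on the bits. The product of these factors is proportional to $e^{\beta F}$.*

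We take $M=\lfloor d/C\rfloor$, with $C$ large enough that all degrees below are at most $d$. Put $\zeta=e^{-\beta M/2}$.

### 4.2 A Structure with a Hidden Phase

Let $\psi$ be an instance of $\mathrm{GapSAT}_R$. Fix a bounded-degree expander on $[R]$ whose edge boundaries satisfy $|\partial S|\ge\min\{|S|,R-|S|\}$. Add an edge between any two clauses that share a variable. The resulting graph $\Gamma$ has maximum degree $D_0=O(1)$, and from now on $\partial$ refers to $\Gamma$.

Let $J=\lceil5/\beta\rceil$ and $K=\lceil2J/\gamma\rceil$. For an integer $s\in[-JR,JR]$, the *core* $(\psi,s)$ has masked bits $w$, one for each variable, and masked bits $a_1,\dots,a_R\in\{0,1\}$. Writing $S=\{i:a_i=1\}$, let
$$F_{\rm core}=-M|\partial S|+\sum_{i\in S}\left(\Big\lfloor\frac{s+i-1}{R}\Big\rfloor-K\cdot\mathbf 1[w\text{ violates clause }i]\right).$$
Let $\mu\propto e^{\beta F_{\rm core}}$. We call $a_1$ the *port*. The core is *on* if $\mu(a_1=1)\in[\frac13,\frac23]$, and *off* if $\mu(a_1=1)\le\zeta$. A configuration is *quiet* if $a_1=0$ and every connected component of $S$ has at most $1+\log R$ vertices.

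**Lemma 4.**

1. *Every core satisfies $\mu(a_1=0\text{ and not quiet})\le\zeta$.*
2. *If $\psi$ is far, then $(\psi,s)$ is off for every $s$. If $\psi$ is satisfiable, then $(\psi,s)$ is on for some $s$.*
3. *Given $(\psi,s)$, a circuit of size $\mathrm{poly}(R,\log(1/\eta))$ samples $\mu(\cdot\mid\text{quiet})$ within distance $\eta$.*

### 4.3 A Structure with a Conserved Sum

Let $\mathrm{On}$ and $\mathrm{Off}$ be the sets of descriptions of on and off cores. Given a challenge $z$, we connect its two cores to an *interface* of length $L=\lfloor\beta M/(20\lambda)\rfloor=\Theta(d)$.

For each $i\in[L]$, the interface has masked bits $h_i,r_i\in\{\pm1\}$ and $y_i^0,y_i^1\in\{0,1\}$, and exposed bits $t_i,t_i'\in\{\pm1\}$. Put $h_{L+1}=h_1$, and let $y_0^j$ be the port of core $z_j$. There are $4L$ constraints, one for each of $y_i^0,y_i^1,t_i,t_i'$:
$$y_i^j=y_{i-1}^j,\qquad
(t_i,t_i')=\begin{cases}\big(\mathrm{Maj}(h_i,-h_{i+1},r_i),\ \mathrm{Maj}(h_i,-h_{i+1},-r_i)\big)&\text{if }y_i^0=y_i^1=0,\\ (h_i,r_i)&\text{otherwise.}\end{cases}$$
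With $V$ the number of violated constraints, let
$$F_{\rm int}=-MV-\sum_{i=1}^L\Big(3\max\{y_i^0,y_i^1\}+\lfloor\lambda/\beta\rfloor\,y_i^1(t_i+t_i')\Big).$$

Apply Lemma 3 to the sum of $F_{\rm int}$ and the two functions $F_{\rm core}$. If $b(z)=1$, also place an edge of weight $\lambda$ on each of the $2L$ key pairs. We call the result a *block*. It has $O(Rd)$ vertices, and padding it with isolated vertices gives $G_z$. We give the key pairs fixed labels, so (E1) holds. Let $\mathcal T_{p,d,R}\subseteq\mathcal G_{p,d}$ be the resulting class of unions.

A configuration of the block is *quiet* if both cores are quiet and $V=0$. In that case
$$t_i+t_i'=h_i-h_{i+1},\qquad t_i-t_i'=r_i(1+h_ih_{i+1}).\tag{2}$$
In particular $\sum_i(t_i+t_i')=0$, so the key edges do not affect the weight of a quiet configuration.

**Lemma 5.**

1. *Conditions (E2) and (E3) hold with $\nu_z=f_{G_z}(\cdot\mid\text{quiet})$ and $\xi=e^{-c_0d}$, for a constant $c_0>0$.*
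2. *Adding the same number $\alpha$ to the weight of every key pair, where $\lambda/2\le|\alpha|\le3\lambda$, gives a model $f'$ with $D(f_{G_z}\|f')\ge3$.*

Lemma 2 now gives a circuit that tells on cores from off cores. By Lemma 4, running it on $(\psi,s)$ for every $s$ decides $\psi$. With $c=c_0/2$, this proves the following.

**Corollary 1.** *Fix $\delta<1$ and let $p$ be large. If an estimator of size $T$ uses $n\le e^{cd}\log p$ samples and has $p_{\max}\le\delta$ on $\mathcal T_{p,d,R}$, then $\mathrm{GapSAT}_R$ has a circuit of size $\mathrm{poly}(p,T)$.*

### 4.4 Influence of Structure on the KL-Divergence

Lemma 5 shows that a common shift of the key weights has a large divergence. A competing model might shift them and also alter other edges to suppress the hidden phase. We therefore need every other change to have a noticeable divergence as well.

**Definition 2.** An *$\eta$-defect* of a perturbation $\Delta$ is either a non-key pair $e$ with $|\Delta_e|\ge\eta$, or a block that has two key pairs $e,e'$ with $|\Delta_e-\Delta_{e'}|\ge\eta$.

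**Lemma 6.** *Let $\theta\in\mathcal T_{p,d,R}$. Suppose that $\theta+\Delta$ has maximum degree at most $d$ and that $\|\Delta\|_\infty\le3\lambda$. If the number of $\eta$-defects of $\Delta$ is $k$, then*
$$D(f_\theta\|f_{\theta+\Delta})\ge c\,k\,\eta^2d^{-20}.$$

This bound does not depend on $R$, which allows $d$ to stay constant while the formulas grow.

## 5 Application to Degree Bounded Graphs

**Theorem 1.** *For every $\lambda>0$ there are $c,d_0>0$ such that the following holds. Let $d=d(p)$ satisfy $d_0\le d\le p^{1/5}$, and consider the class $\mathcal G_{p,d}(d^{-22})$.*

1. *If $n>24\lambda^2d^{44}\log p$, then maximum likelihood over all of $\mathcal G_{p,d}$ has $p_{\max}\le1/p$.*
2. *Fix $\delta<1$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no efficient estimator with $n\le e^{cd}\log p$ has $p_{\max}\le\delta$ for all large $p$.*

Suppose first that $d=O(\log p)$, which includes constant $d$. By Fact 1, the sample complexity of efficient estimators on this class is then $e^{\Theta(d)}\log p$, against $d^{O(1)}\log p$ for unrestricted ones. For $d=\omega(\log p)$, no efficient estimator succeeds with any number of samples. For example, when $d=\lceil\log^2p\rceil$, a polylogarithmic number of samples determines the graph, but no polynomial-time algorithm finds it.

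**Remark 2.** It matters that maximum likelihood ranges over all of $\mathcal G_{p,d}$. One could create a gap artificially by declaring some undetectable edges to be a hard function of the other edges, and telling the estimator this rule. In Theorem 1, the estimator in part 1 is told only $d$ and $\lambda$. The estimator in part 2 may be tailored to the class.

## 6 Graphs with Unknown Edge Weights

Theorem 1 assumes, as [22] does, that the magnitude of the weights is known. This assumption can be dropped when $d$ grows. Let $\mathcal W_{p,d}$ be the set of all real weight vectors of maximum degree at most $d$ whose nonzero entries have magnitude in $[\lambda/2,2\lambda]$.

**Theorem 2.** *Let $d_0\le d\le R\le p^{1/5}$, let $G\in\mathcal T_{p,d,R}$, and let $n\ge R^{60}\log p$. With probability at least $1-1/p$, every maximizer of the likelihood over $\mathcal W_{p,d}$ has the same edges and signs as $G$.*

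Combining this with Corollary 1 and Fact 2 gives two regimes.

**Corollary 2.**

1. *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Fix $\epsilon\in(0,1)$, let $R=\lfloor p^{\epsilon/61}\rfloor$, and let $d\le R$ satisfy $d=\omega(\log p)$. Maximum likelihood over $\mathcal W_{p,d}$ learns $\mathcal T_{p,d,R}$ from $p^\epsilon$ samples, and no efficient estimator learns it.*
2. *Assume that SAT on $N$ bits needs circuits of size $\exp(N^{\Omega(1)})$. Let $R=\max\{d,\lceil\log^Ap\rceil\}$ for a large constant $A$. Maximum likelihood over $\mathcal W_{p,d}$ learns $\mathcal T_{p,d,R}$ from $(d\log p)^{O(1)}$ samples, and efficient estimators need more than $e^{cd}\log p$.*

## 7 Summary

A lower bound based on KL-divergences can underestimate the number of samples that efficient algorithms need by a factor exponential in the degree. This happens for fully observed pairwise models of bounded degree and any fixed weight, under a worst-case complexity assumption.

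The hard graphs are engineered, and we have not optimized the constants or the polynomial exponents. The construction uses edges of both signs, so it does not cover ferromagnets. It also leaves open whether there is a gap at constant degree when the weights are unknown real numbers.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

Let $\theta$ be the true model, let $m_e=\mathbb E_\theta x_e$, and let $\hat m_e$ be the empirical mean of $x_e$. By Hoeffding's inequality and a union bound, $\|\hat m-m\|_\infty\le\sqrt{6\log p/n}$ with probability at least $1-1/p$. On this event, (1) gives, for every $\Delta$,
$$\frac1n\sum_{j=1}^n\log\frac{f_{\theta+\Delta}(x^{(j)})}{f_\theta(x^{(j)})}
=\langle\Delta,\hat m-m\rangle-D(f_\theta\|f_{\theta+\Delta})
\le\|\Delta\|_1\sqrt{\frac{6\log p}{n}}-D(f_\theta\|f_{\theta+\Delta}).\tag{3}$$
If $\theta=G$ and $\theta+\Delta=G'\neq G$, then $\|\Delta\|_1\le2\lambda H(G,G')$. By separation and the bound on $n$, the right side is negative. ∎

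### A.2 Proof of Lemma 2

Put $\delta'=1-\delta$, and fix $k$ with $(3/4)^k<\delta'/2$.

**Step 1: predicting $b$ under any distribution.** Let $P$ be a distribution on challenges. Draw $\lfloor\sqrt p\rfloor$ independent challenges from $P$ and form the corresponding graph in $\mathcal T$.

By (E2), $f_{G_z}=(1-\xi)\nu_z+\xi\nu_z'$ for some distribution $\nu_z'$. Generate the data by tossing a coin for each part of the union and each sample, to choose between $\nu_z$ and $\nu'_z$. These coins are independent of the challenges. Call a part *erased* if all its $n$ coins choose $\nu_z$. Parts are erased independently, with probability
$$(1-\xi)^n\ge e^{-2\xi n}\ge p^{-1/4}.$$
So at least $k$ parts are erased with probability $1-o(1)$. Condition on this event.

By (E1), the estimator's output contains a guess of $b$ for every part. Let $\pi_j$ be the probability that its guesses are correct for the first $j$ erased parts. Then $\pi_0=1$ and $\pi_k\ge\delta'/2$. Hence $\pi_j\ge\frac34\pi_{j-1}$ for some $j\le k$.

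Given $z\sim P$, run this experiment with $z$ as the challenge of the $j$th erased part. If the guesses for the previous $j-1$ erased parts are correct, output the guess for $z$. Otherwise output a fair coin. The output equals $b(z)$ with probability
$$\pi_j+\frac{1-\pi_{j-1}}2\ge\frac12+\frac{\pi_j}3\ge\frac12+\frac{\delta'}6.$$

The part that holds $z$ needs only samples from $\nu_z$. Produce them by (E3), with $\eta=\delta'/(100n)$. The coins, the other parts' samples and values of $b$, and the random bits of the sampler and the estimator are all independent of $z$. By averaging, we may fix them and hard-wire them. This gives a deterministic circuit of size $\mathrm{poly}(p,T)$ that computes $b(z)$ with probability at least $\frac12+\delta'/7$ under $P$. The size bound does not depend on $P$.

**Step 2: computing $b$ everywhere.** By the minimax theorem, some distribution over these circuits is correct with probability at least $\frac12+\delta'/7$ on every challenge. There are at most $4^p$ challenges. By Hoeffding's inequality, the majority of some $O(p/\delta'^2)$ of the circuits is correct on all of them.

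**Step 3: separating the two sets.** Given two distinct strings, run this majority circuit on them in lexicographic order, and say that the selected string *beats* the other. A string in $\mathrm{Off}$ never beats one in $\mathrm{On}$.

Every nonempty subset of $\mathrm{On}$ has a member that is beaten by at least half of the other members. Starting from $\mathrm{On}$, record such a member, remove it and all the strings that beat it, and repeat. At most $p+1$ strings are recorded. Accept a string if it is recorded or beats a recorded string. This rule accepts all of $\mathrm{On}$ and none of $\mathrm{Off}$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 3

Fix $\ell\ge2$, hubs $v_1,\dots,v_{36}$ with repetitions allowed, and signs $\epsilon\in\{\pm1\}^{36}$. The corresponding spider has a new center, joined to each $v_j$ by a path of $\ell$ edges through new vertices. The last edge of path $j$ has weight $\epsilon_j\lambda$, and all other edges have weight $\lambda$.

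Summing over the interior of path $j$ replaces it by one coupling $\epsilon_j\lambda'$, where $\tanh\lambda'=(\tanh\lambda)^\ell$. Summing over the center then leaves a constant multiple of $\cosh(\lambda'\sum_j\epsilon_jx_{v_j})$.

A bundle of sign $\varsigma$ consists of one spider for each $\epsilon$ with $\prod_j\epsilon_j=\varsigma$. Substituting $\epsilon_jx_{v_j}$ for $\epsilon_j$ shows that its factor is proportional to $\exp(\varsigma\tau\prod_jx_{v_j})$, where
$$\tau=\frac12\sum_{\epsilon\in\{\pm1\}^{36}}\Big(\prod_j\epsilon_j\Big)\log\cosh\Big(\lambda'\sum_j\epsilon_j\Big).$$
Integrating the Fourier representation of $\mathrm{sech}^2$ twice gives
$$\log\cosh x=\int_0^\infty\frac{1-\cos qx}{q\sinh(\pi q/2)}\,dq.$$
Since $\sum_\epsilon(\prod_j\epsilon_j)e^{iq\lambda'\sum_j\epsilon_j}=(2i\sin q\lambda')^{36}$, we obtain
$$\tau=-2^{35}\int_0^\infty\frac{\sin^{36}(q\lambda')}{q\sinh(\pi q/2)}\,dq\ne0.$$
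Also $\tau\to0$ as $\ell\to\infty$. Choose $\ell$ so that $\beta=64|\tau|$ satisfies the stated bound.

Up to an additive constant, each term of $F$ is a linear combination of at most 63 nonempty products of bits. Its coefficients have the form $N/64$, with $N$ an integer and $|N|\le64M$. Each product of bits is a product of an even number of hub spins, at most 36. Bring this number up to 36 by repeating one of these hubs an even number of times. Then $|N|$ bundles of the appropriate sign give this product the coefficient $\beta N/64$. The bounds on sizes and degrees follow. ∎

### B.2 Proof of Lemma 4

Let $\omega(S)$ be the average of $e^{\beta F_{\rm core}}$ over uniform $w$. Thus $\mu(S)\propto\omega(S)$ and $\omega(\emptyset)=1$. Apart from the boundary term, adding one vertex to $S$ changes $\omega$ by a factor of at most $e^{\beta(J+K)}$ in either direction. Put
$$\varepsilon=e^{\beta(J+K-M)},\qquad\varepsilon_1=eD_0\varepsilon.$$
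For large $d$ we have $\varepsilon_1\le\zeta/4$. We use the standard bound $(eD_0)^j$ on the number of connected sets of size $j$ that contain a given vertex.

**Part 1.** Call $S$ *small* if $|S|\le R/2$, and *large* otherwise. If $Y$ is a component of a small set $S$, then removing $Y$ shrinks the boundary by $|\partial Y|\ge|Y|$. Hence $\omega(S)\le\varepsilon^{|Y|}\omega(S\setminus Y)$. Given that $S$ is small, $Y$ is therefore a component with probability at most $\varepsilon^{|Y|}$. Given that $S$ is large, the same argument applies to the components of its complement. Summing over $Y$ gives
$$\mu(a_1=1\mid\text{small})\le2\varepsilon_1,\qquad\mu(a_1=0\mid\text{large})\le2\varepsilon_1.\tag{4}$$
Given that $S$ is small, it has a component with more than $1+\log R$ vertices with probability at most $2R\varepsilon_1^{1+\log R}\le2\varepsilon_1$. Together with the second bound in (4), this proves part 1.

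**Part 2.** Let $Z_-$ and $Z_+$ be the total weights of the small and the large sets. By expansion, $\omega(S)\le1$ for small $S$, and $\omega(S)\le\omega([R])$ for large $S$. Therefore
$$1\le Z_-\le2^R,\qquad\omega([R])\le Z_+\le2^R\omega([R]).$$

If $\psi$ is far, then $\omega([R])\le e^{\beta(J-K\gamma)R}\le e^{-5R}$. Hence $\mu(a_1=1)\le e^{-R}+2\varepsilon_1\le\zeta$, where we used $R\ge d$.

Now let $\psi$ be satisfiable. At $s=-JR$ we again have $\omega([R])\le e^{-5R}$, so $\mu(a_1=1)<1/3$. There are at most $3R$ variables, so at $s=JR$ we have $\omega([R])\ge e^{5R}8^{-R}$. Then $Z_+\ge e^RZ_-$, and (4) gives $\mu(a_1=1)>2/3$.

Increasing $s$ by one raises exactly one of the floors in $F_{\rm core}$, by one. It therefore changes the odds of $a_1=1$ by a factor of at most $e^\beta<4$. So these odds lie in $[\frac12,2]$ for some $s$.

**Part 3.** We use a polymer representation, as in [12, 15]. A *cluster* is a connected set of at most $1+\log R$ vertices that avoids vertex 1. Two clusters are *compatible* if they are disjoint and non-adjacent. Compatible clusters share no variables. Hence, given quietness, the components of $S$ form a compatible family with probability proportional to $\prod_Y\omega(Y)$.

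There are $N_0=\mathrm{poly}(R)$ clusters. Each weight satisfies $\omega(Y)\le\varepsilon^{|Y|}$ and can be computed by enumerating the values of at most $3|Y|$ variables.

Run the heat-bath chain that picks a uniform cluster and resamples its presence. Measure the distance between two families by the total size of the clusters on which they differ. Suppose that they differ only at $Y$. Updating $Y$ removes the disagreement. Updating an incompatible $Y'$ creates a new one with probability at most $\omega(Y')$, and other updates create none. For large $d$,
$$\sum_{Y'\text{ incompatible with }Y}|Y'|\,\omega(Y')\le(D_0+1)|Y|\sum_{j\ge1}j\varepsilon_1^j\le\frac{|Y|}2.$$
The expected distance thus contracts by a factor $1-1/(2N_0)$. The diameter is at most $2R$, so by path coupling [11], $O(N_0\log(R/\eta))$ steps suffice.

Given $S$, sample the variables of each component by enumeration, and sample all other variables uniformly. The real constants involved are hard-wired to the required precision. ∎

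### B.3 Proof of Lemma 5

Write $b=b(z)$, and let $\mu_0,\mu_1$ be the laws of the two cores on their own. The bits of the block have a law proportional to
$$\mu_0\cdot\mu_1\cdot4^{-L}\exp\Big(\beta F_{\rm int}+b\lambda\sum_i(t_i+t_i')\Big).\tag{5}$$
Given the ports, an interface configuration is determined by $(h,r)$ and the set of violated constraints. Apart from $-\beta MV$, the exponent in (5) is at most $5\lambda L$, and $e^{5\lambda L}\le\zeta^{-1/2}$. We split the total weight into four cases.

- **$V\ge1$.** The weight is at most $\zeta^{-1/2}\big((1+\zeta^2)^{4L}-1\big)\le8L\zeta^{3/2}$.
- **$V=0$ and the port of the off core is 1.** The weight is at most $\zeta\cdot\zeta^{-1/2}$.
- **$V=0$ and only the port of the on core is 1.** The exponent equals
$$-3\beta L+\rho\sum_i(h_i+r_i),\qquad\rho=b\big(\lambda-\beta\lfloor\lambda/\beta\rfloor\big)\in[0,\beta).\tag{6}$$
The weight is at most $e^{-\beta L}$.
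- **$V=0$ and both ports are 0.** The exponent is 0 by (2). By Lemma 4, the configurations that are not quiet have weight at most $2\zeta$. The quiet ones have weight at most 1 and at least $(\frac13-\zeta)(1-2\zeta)\ge\frac14$.

Since $M$ and $L$ are $\Theta(d)$, the block fails to be quiet with probability at most $\xi=e^{-c_0d}$. This proves (E2). It also shows that the total weight is at most 2.

To sample $\nu_z$, first sample two independent quiet cores by Lemma 4. Set all $y_i^j=0$, choose $h$ and $r$ uniformly, and compute $t$ and $t'$. Sample each group uniformly given its bit, each spider given its hubs, and each padding vertex uniformly. No step uses $b$, so (E3) holds.

For part 2, we have $Q=\alpha\sum_i(t_i+t_i')$. This vanishes on quiet configurations, so $\mathbb EQ\le6\lambda L\xi\le1$. To bound $\mathbb Ee^Q$ from below, keep only the third case above. Since $\rho<\beta\le\lambda/12$, we have $|\alpha+\rho|\ge\lambda/4$. By (6) and the choice of $\beta$,
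$$\mathbb Ee^Q\ge\frac12\cdot\frac13(1-\zeta)\,e^{-3\beta L}\cosh(\alpha+\rho)^{2L}\ge\frac1{12}\cosh(\lambda/4)^L.$$
By (1), the divergence is at least 3 for large $d$. ∎

### B.4 Proof of Lemma 6

All expectations are under $f_\theta$. Each vertex meets at most $2d$ nonzero entries of $\Delta$. For a function $g$ and a vertex set $U$, define
$$\sigma_g(U)^2=\mathbb E\,\mathrm{Var}(g\mid x_{U^c}),$$
and write $\sigma=\sigma_Q$. This quantity is a seminorm in $g$ and is increasing in $U$. For a quadratic form $g$, it is at most the $\ell_1$ norm of the coefficients of the pairs that touch $U$.

We first record two properties of the hubs. Given all bits, the groups are independent, and each is uniform subject to its product. In particular, each group is symmetric under flipping all its spins. Any five spins of a masked group are independent and uniform. The conditional second-moment matrix $\Sigma_A$ of a group $A$ is therefore $I$ if $A$ is masked, and $\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$ if $A$ is exposed with bit $t$.

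By (2), the exposed bits of a quiet block are unbiased, with pairwise correlations $0$ or $-\frac14$. So any two exposed bits, in the same block or not, take each of their four values with probability at least $\frac3{16}(1-\xi)^2\ge\frac18$. This is half the uniform probability. Consequently, for distinct groups $A$ and $B$,
$$\mathbb E\,\Sigma_A\succeq\tfrac12I,\qquad\mathbb E\,[\Sigma_A\otimes\Sigma_B]\succeq\tfrac12I.\tag{7}$$

**Step 1: pairs with a light vertex.** Let $u$ be light, and put $g_u=\sum_v\Delta_{uv}x_v$. Every light spin has conditional variance at least $\mathrm{sech}^2(36\lambda)$ given all other spins. Hence $\sigma(\{u\})^2\ge c\,\mathbb Eg_u^2$.

If $v$ is also light, then $\mathbb Eg_u^2\ge\sigma_{g_u}(\{v\})^2\ge c\Delta_{uv}^2$. There are at most $2d$ such terms in $g_u$. Removing them leaves a linear form in the hubs with $L^2$ norm at most $Cd\,\sigma(\{u\})$. Spins in different groups are uncorrelated, so (7) gives
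$$|\Delta_{uv}|\le Cd\,\sigma(\{u\})\qquad\text{for every }v.\tag{8}$$

**Step 2: non-key pairs of hubs.** For a group $A$, let $\bar A$ consist of $A$ and all spiders attached to it. Let $U_A$ consist of $\bar A$ and all light vertices joined to $A$ by a nonzero entry of $\Delta$. Then $|U_A|=O(d)$.

There are $O(d^2)$ nonzero entries that touch $\bar A$ and have a light endpoint. Each has a light endpoint in $U_A$. By (8), the part $Q_{\rm hub}$ of $Q$ on pairs of hubs therefore satisfies
$$\sigma_{Q_{\rm hub}}(\bar A)\le Cd^3\sigma(U_A).$$

The set $\bar A$ contains whole bundles. So, given the spins outside $\bar A$ and the bit of $A$, the spins of $A$ are uniform subject to their product. Let $Q_{AB}$ be the part of $Q$ between $A$ and another group $B$. Let $Q_A$ be the part inside $A$ if $A$ is masked, and zero otherwise. These parts have conditional mean zero, and the rest of $Q_{\rm hub}$ is conditionally constant. The parts are also mutually orthogonal, because flipping $B$ changes the sign of $Q_{AB}$ and of no other part. By (7),
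$$\sigma_{Q_{\rm hub}}(\bar A)^2\ge\mathbb EQ_A^2+\sum_{B\ne A}\mathbb EQ_{AB}^2\ge\frac12\sum_e\Delta_e^2,$$
where $e$ ranges over the non-key pairs of hubs that touch $A$. For each such pair,
$$|\Delta_e|\le Cd^3\sigma(U_A).\tag{9}$$

**Step 3: key pairs.** Fix a block. Let $\bar I$ and $U_I$ be the unions of $\bar A$ and of $U_A$, respectively, over the $4L$ groups of its bits $h_i,r_i,t_i,t_i'$. Then $|U_I|=O(d^2)$.

The nonzero non-key entries that touch $\bar I$ consist of $O(d^3)$ entries bounded by (8) and $O(d^2)$ entries bounded by (9). So the part $Q_{\rm key}$ of $Q$ on the key pairs of this block satisfies
$$\sigma_{Q_{\rm key}}(\bar I)\le Cd^5\sigma(U_I).$$

Write $Q_{\rm key}=\sum_i\big[\alpha_i^+(t_i+t_i')+\alpha_i^-(t_i-t_i')\big]$, with indices modulo $L$. Given the spins outside $\bar I$ and the event that the block is quiet, $(h,r)$ is uniform. By (2),
$$\sigma_{Q_{\rm key}}(\bar I)^2\ge(1-\xi)\sum_i\Big[(\alpha_i^+-\alpha_{i-1}^+)^2+2(\alpha_i^-)^2\Big].$$
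The key entries are $\alpha_i^+\pm\alpha_i^-$. By Cauchy–Schwarz, any two key pairs $e,e'$ of the block satisfy
$$|\Delta_e-\Delta_{e'}|\le Cd^6\sigma(U_I).\tag{10}$$

**Step 4: adding the contributions.** By (8)–(10), each $\eta$-defect gives a set $U$ of the form $\{u\}$, $U_A$ or $U_I$, with $\sigma(U)\ge c\eta d^{-6}$. Each set arises from $O(d)$ defects, and each vertex lies in $O(d)$ sets. A set together with its neighbors in the two graphs has $O(d^3)$ vertices, and so meets $O(d^4)$ sets. A greedy choice therefore gives at least $ckd^{-5}$ disjoint sets, no two of which are joined by an edge of either graph.

Under both models, the chosen sets are conditionally independent given the remaining spins. The chain rule for KL-divergence and (1) give
$$D(f_\theta\|f_{\theta+\Delta})\ge\sum_U\mathbb E\log\mathbb E\big[e^{Z_U}\mid x_{U^c}\big],\qquad Z_U=Q-\mathbb E[Q\mid x_{U^c}].$$
Here $|Z_U|\le B_0$ for some $1\le B_0=O(d^3)$. For $|x|\le1$ we have $e^x\ge1+x+x^2/3$. So any centered $Z$ with $|Z|\le B_0$ satisfies, by Jensen's inequality,
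$$\log\mathbb Ee^Z\ge B_0\log\mathbb Ee^{Z/B_0}\ge\frac{\mathbb EZ^2}{6B_0}.$$
Each chosen set thus contributes at least $c\eta^2d^{-15}$, and the lemma follows. ∎

## Appendix C: Proofs for Sections 5 and 6

### C.1 Proof of Theorem 1

Part 1 is Lemma 1. For part 2, take $R=\lfloor p^{1/5}\rfloor$. We show that $\mathcal T_{p,d,R}\subseteq\mathcal G_{p,d}(d^{-22})$.

Let $G\in\mathcal T_{p,d,R}$ and $G'=G+\Delta\in\mathcal G_{p,d}$. Let $k$ be the number of $\lambda$-defects. Every changed non-key pair is such a defect. Call a block *shifted* if it contains a changed pair but is touched by no defect, and let $k'$ be the number of shifted blocks. Each defect touches at most two blocks, so
$$H(G,G')\le k+2L(2k+k')\le Cd\,(k+k').$$

No edge of either graph leaves a shifted block, so its divergence adds to that of the rest of the model. On such a block, $\Delta$ equals a constant $\alpha\in\{\pm\lambda,\pm2\lambda\}$ on the key pairs and vanishes elsewhere. Apply Lemma 5 to each shifted block, and apply Lemma 6 to $\Delta$ with those blocks set to zero. This gives
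$$D(f_G\|f_{G'})\ge3k'+ckd^{-20}\ge cd^{-21}H(G,G')\ge d^{-22}H(G,G').$$

An estimator as in part 2 would therefore succeed on $\mathcal T_{p,d,R}$. By Corollary 1 and Fact 2, SAT would then have circuits of polynomial size. ∎

### C.2 Proof of Theorem 2

Let $\theta=G$, and work on the event on which (3) holds. Suppose that $\theta'\in\mathcal W_{p,d}$ has a different pattern of edges or signs. Call a pair *wrong* if the two patterns differ on it. Every wrong pair satisfies $|\theta'_e-\theta_e|\ge\lambda/2$.

Partition the vertices into *pieces*, namely the blocks and the single padding vertices. Let $\mathcal S$ be the nonempty set of pieces touched by a wrong pair. Any edge between two pieces is wrong, so no edge of either model leaves the union of $\mathcal S$.

Let $\theta''$ equal $\theta$ on this union and $\theta'$ elsewhere. Let $\Delta$ be the restriction of $\theta'-\theta$ to the union. Then $\theta''$ and $\theta+\Delta$ belong to $\mathcal W_{p,d}$, and
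$$\frac{f_{\theta'}}{f_{\theta''}}=\frac{f_{\theta+\Delta}}{f_\theta}.$$
It suffices to show that the right side of (3) is negative, since $\theta'$ is then not a maximizer.

Each piece is touched by at most $N_1=CRd^2$ pairs that are key pairs or have $\Delta_e\ne0$. Hence $\|\Delta\|_1\le3\lambda N_1|\mathcal S|$. Put $\eta=\min\{1,\lambda/2\}/N_1$. Let $k$ be the number of $\eta$-defects, and let $k'$ be the number of pieces in $\mathcal S$ touched by none of them. Then $2k+k'\ge|\mathcal S|$.

Every wrong non-key pair is a defect. So each of these $k'$ pieces is a block that no edge leaves and that contains a wrong key pair $e$. On this block, $\Delta$ is within $\ell_1$ distance 1 of the common shift of all key pairs by $\alpha=\Delta_e$, where $\lambda/2\le|\alpha|\le3\lambda$. A change of $\ell_1$ norm at most 1 alters (1) by at most 2. By Lemma 5, the block therefore contributes a divergence of at least 1.

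Applying Lemma 6 to the rest of $\Delta$ gives
$$D(f_\theta\|f_{\theta+\Delta})\ge k'+ck\eta^2d^{-20}\ge c\,|\mathcal S|\,R^{-2}d^{-24}.$$
The right side of (3) is thus negative once $n\ge CR^6d^{52}\log p$. Since $d_0\le d\le R$, this holds for $n\ge R^{60}\log p$. ∎
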